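# On the distortion of distance covariance by maps of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying a map to one of two random variables can increase their distance covariance, even when the map is an orthogonal projection. We ask by how much, for $\alpha$-distance covariance in separable Hilbert spaces with $0<\alpha<2$.

For every bounded linear map $T$ on an infinite-dimensional space, we find the supremum of the exponents $\theta\le1$ such that $\operatorname{dcov}_\alpha(TX,Y)\le C\operatorname{dcov}_\alpha(X,Y)^\theta$ for all $X$ and $Y$ in the unit balls. If $T$ multiplies one coordinate by $a>1$ and fixes the others, the supremum is $\frac2\pi\arccos(1-a^{-2})$. For $\theta=1$, the best constant is given by a Fredholm determinant.

We also show that a bijection between infinite-dimensional spaces that changes distance covariance by at most a constant factor, in both directions, is a similarity. This is false in finite dimension. The proof uses a Schwarz–Pick inequality for an extension of the map to hyperbolic space.

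## 1. Introduction

Distance covariance was introduced for Euclidean spaces by Székely, Rizzo and Bakirov [13], and for metric spaces by Lyons [7]. In separable Hilbert spaces it vanishes exactly for independent variables; see [7] for $\alpha=1$, and Dehling et al. [2] and Janson [5] for $0<\alpha<2$.

Janson remarks that the proof of this would be simpler if orthogonal projections never increased distance covariance, and he shows by an example that they can [5, Section 6]. This suggests the question studied here: *how much can a given map increase distance covariance, and which changes of variable preserve it up to constants?*

Throughout, $0<\alpha<2$ is fixed, and $H$, $H'$ and $\mathcal Y$ are non-zero separable real Hilbert spaces. The variable $X$ takes values in $H$ and $Y$ in $\mathcal Y$. We assume $\dim H=\infty$, except in Sections 2 and 3. For bounded variables, put $\Delta:=\mathcal L(X,Y)-\mathcal L(X)\times\mathcal L(Y)$. Then [5, Definition 1.1] reads

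$$\operatorname{dcov}(X,Y)=\operatorname{dcov}_\alpha(X,Y)=\iint\|x-x'\|^\alpha\|y-y'\|^\alpha\,d\Delta(x,y)\,d\Delta(x',y').$$

**Definition 1.1.** Let $f:H\to H'$ be any map. We let $\Lambda(f)\in[0,\infty]$ be the smallest constant such that

$$\operatorname{dcov}(f(X),Y)\le\Lambda(f)\operatorname{dcov}(X,Y)\tag{1.1}$$

for all $(X,Y)$ taking finitely many values.

**Definition 1.2.** A number $\theta\in(0,1]$ is *admissible* for $f$ if, for every $R<\infty$, there is $C_R<\infty$ such that

$$\operatorname{dcov}(f(X),Y)\le C_R\operatorname{dcov}(X,Y)^\theta\tag{1.2}$$

for all $(X,Y)$ taking finitely many values with $\|X\|\le R$ and $\|Y\|\le1$. The *exponent* $\theta(f)$ is the supremum of the admissible numbers, or $0$ if there are none.

Any positive number below an admissible one is admissible, and $\Lambda(f)<\infty$ implies $\theta(f)=1$.

**Remark 1.3.** Taking finitely many values only serves to avoid regularity assumptions on $f$. We will see that (1.2) makes $f$ continuous and bounded on balls, and that $\Lambda(f)<\infty$ makes it Lipschitz. By the continuity of distance covariance [5, Theorem 4.1], (1.2) then holds for all variables in the given balls. Likewise, (1.1) holds for all variables with finite moments of order $\alpha$.

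In the first part of the paper (Sections 3, 4 and 6), the map is a bounded linear operator $T\ne0$. We show that

$$\Lambda(T)=\|T\|^\alpha\det\bigl(T^*T/\|T\|^2\bigr)^{-1/2}$$

(Theorem 3.2). This is often infinite, and our main result (Theorem 4.1) gives the exponent. If $T^*T-\lambda^2I$ is compact for some $\lambda>0$, then

$$\theta(T)=\min\Bigl\{\frac2\pi\arccos\Bigl(1-\frac{\lambda^2}{\|T\|^2}\Bigr),\ \frac2p,\ \frac{\alpha}{\alpha+k}\Bigr\},$$

where $p$ is the critical Schatten exponent of $T^*T-\lambda^2I$ and $k=\dim\ker T$. In all other cases $\theta(T)=0$.

In the second part (Section 7), the map is arbitrary. A non-constant map with $\theta(f)>0$ extends to a map between hyperbolic half-spaces with Lipschitz constant at most $1/\theta(f)$ (Theorem 7.1). It follows that a bijection with $\theta(f)=\theta(f^{-1})=1$ is a similarity (Theorem 7.2). The extension is constructed in Section 5 and is used in both parts.

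We know of no earlier results on these exponents, but several lines of work are related. The lack of affine invariance led Dueck et al. [3] to standardize the variables. Zhu et al. [14] showed that distance covariance can miss nonlinear dependence in high dimension; the same concentration of distances drives our examples in Section 6.

The inequality (1.1) amounts to boundedness of a composition operator on a reproducing kernel Hilbert space. In finite dimension, boundedness forces the map to be affine for the Fock space [1] and for a class of analytic kernels (Ikeda, Ishikawa and Sawano [4]). The finite-dimensional case of Theorem 3.2 is a comparison of spectral densities, as in [4, Proposition 9].

Our kernel $\|x-x'\|^\alpha$ is not analytic, and it shows no such rigidity in finite dimension. The analyticity that we use comes from the infinite dimension. This phenomenon is known for Lévy's Brownian motion indexed by a Hilbert space; see McKean [8]. For another connection between powers of Hilbert distances and hyperbolic space, see Monod and Py [9].

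## 2. Some notation

Put $\beta:=\alpha/2\in(0,1)$. We write $C$ and $c$ for positive constants, which may change from line to line. For $|t|\le1$,

$$(1-t)^\beta=1-\sum_{n\ge1}\kappa_nt^n,\qquad\text{where }\sum_{n\ge1}\kappa_n=1\text{ and }\kappa_n\ge cn^{-2}.\tag{2.1}$$

By Schoenberg [11], there is a map $\varphi$ from $H$ into a Hilbert space, whose range has dense linear span, such that

$$\langle\varphi(x),\varphi(x')\rangle=\|x\|^\alpha+\|x'\|^\alpha-\|x-x'\|^\alpha .$$

Let $\varphi'$ and $\psi$ be the corresponding maps for $H'$ and $\mathcal Y$.

A *charge* is a finite signed measure of total mass $0$. It has bounded support unless we say otherwise, and its total variation is denoted by $\|\sigma\|$. The *energy* of a charge $\sigma$ is

$$\mathcal E(\sigma):=-\iint\|x-x'\|^\alpha\,d\sigma(x)\,d\sigma(x')=\Bigl\|\int\varphi\,d\sigma\Bigr\|^2 .$$

In $\mathbb R^d$ we have the standard formula [13]

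$$\mathcal E(\sigma)=c_{\alpha,d}\int|\hat\sigma(t)|^2|t|^{-d-\alpha}\,dt.\tag{2.2}$$

Let $V:=\psi(Y)-\mathbb E\psi(Y)$, and let $(X_1,V_1)$ and $(X_2,V_2)$ be independent copies of $(X,V)$. Expanding the inner products gives, as in [7, Proposition 3.7],

$$\operatorname{dcov}(X,Y)=\|\mathbb E[\varphi(X)\otimes V]\|^2=-\mathbb E\bigl[\|X_1-X_2\|^\alpha\langle V_1,V_2\rangle\bigr].\tag{2.3}$$

**Lemma 2.1.**

(i) $\Lambda(f)$ is the best constant in $\mathcal E(f_*\sigma)\le C\mathcal E(\sigma)$, for finitely supported charges $\sigma$.

(ii) If $\theta$ is admissible for $f$, then $f$ is continuous and bounded on balls. Moreover, $\mathcal E(f_*\sigma)\le C_R\mathcal E(\sigma)^\theta$ for all charges with $\|\sigma\|\le2$ that are supported in the ball of radius $R$.

*Proof.* A finitely supported charge with $\|\sigma\|\le2$ can be written $\mu-\mu'$, with probability measures $\mu$ and $\mu'$. Let $Y$ equal $0$ or a fixed unit vector, each with probability $1/2$, and let $X$ have conditional law $\mu$ or $\mu'$ accordingly. Then (2.3) gives $\operatorname{dcov}(X,Y)=\mathcal E(\sigma)/8$ and $\operatorname{dcov}(f(X),Y)=\mathcal E(f_*\sigma)/8$.

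This proves one inequality in (i), and the inequality in (ii) for finite supports. The choice $\sigma=\delta_x-\delta_{x'}$ shows that $f$ is Hölder continuous on balls, and that it is Lipschitz if $\Lambda(f)<\infty$. Approximation then gives (ii) for general charges.

For the other inequality in (i), let $V^{(j)}$ be the coordinates of $V$ in an orthonormal basis, and put $\sigma_j:=\mathbb E[V^{(j)}\delta_X]$. By (2.3), $\operatorname{dcov}(X,Y)=\sum_j\mathcal E(\sigma_j)$ and $\operatorname{dcov}(f(X),Y)=\sum_j\mathcal E(f_*\sigma_j)$. ∎

## 3. The best constant

In this section, $H$ may have any dimension. We first consider the effect of a kernel.

**Lemma 3.1.** Let $T\neq0$ be a bounded linear map with $\dim\ker T\ge k$, where $1\le k<\infty$. Then $\theta(T)\le\alpha/(\alpha+k)$.

*Proof.* Let $e$ be a unit vector orthogonal to $\ker T$, and let $\mu$ be uniform on the unit ball of a $k$-dimensional subspace of $\ker T$. Choose an integer $n$ with $2n>\alpha+k$, and put

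$$\sigma_\varepsilon:=2^{-n}(\delta_{\varepsilon e}-\delta_0)^{*n}*\mu,\qquad0<\varepsilon<1 .$$

By scaling, $\mathcal E(T_*\sigma_\varepsilon)=c\varepsilon^\alpha$ with $c>0$. By (2.2) in dimension $k+1$,

$$\mathcal E(\sigma_\varepsilon)\le C\int_{\mathbb R}\frac{|e^{i\varepsilon t}-1|^{2n}}{|t|^{1+k+\alpha}}\,dt\int_{\mathbb R^k}|\hat\mu(u)|^2\,du=C\varepsilon^{\alpha+k}.$$

Now use Lemma 2.1(ii) and let $\varepsilon\to0$. ∎

For an operator $0\le A\le I$, let $\det A$ be the infimum of the determinants of its compressions to finite-dimensional subspaces. By interlacing, these determinants decrease as the subspace grows. The infimum is the Fredholm determinant if $I-A$ is of trace class, and is $0$ otherwise.

**Theorem 3.2.** For every bounded linear $T\ne0$,

$$\Lambda(T)=\|T\|^\alpha\det\bigl(T^*T/\|T\|^2\bigr)^{-1/2}.\tag{3.1}$$

In particular, $\Lambda(T)<\infty$ if and only if $T$ is injective and $\|T\|^2I-T^*T$ is of trace class.

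*Proof.* If $T$ is not injective, then both sides are infinite, by Lemma 3.1. Assume that $T$ is injective. For a subspace $L$ of dimension $d<\infty$, let $S_L$ be the positive operator on $L$ with $\|S_Lx\|=\|Tx\|$. For a charge on $L$, (2.2) and a change of variables give

$$\mathcal E(T_*\sigma)=\frac{c_{\alpha,d}}{\det S_L}\int|\hat\sigma(u)|^2\,|S_L^{-1}u|^{-d-\alpha}\,du .$$

Hence the best constant for charges on $L$ is

$$\Lambda_L=\|S_L\|^{d+\alpha}/\det S_L=\|S_L\|^\alpha\det\bigl(S_L^2/\|S_L\|^2\bigr)^{-1/2}.$$

To see that this cannot be improved, take a Schwartz density whose Fourier transform is supported near $\pm u_0$, with $u_0$ a top eigenvector of $S_L$, and approximate it by finitely supported charges.

By Lemma 2.1(i), $\Lambda(T)=\sup_L\Lambda_L$. Since $\|S_L\|\le\|T\|$, each $\Lambda_L$ is at most the right-hand side of (3.1). Conversely, if $L\subseteq L'$, then interlacing gives

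$$\Lambda_{L'}\ge\|S_{L'}\|^\alpha\det\bigl(S_L^2/\|S_{L'}\|^2\bigr)^{-1/2}.$$

Let $L'$ grow so that $\|S_{L'}\|\to\|T\|$, and then take the supremum over $L$. ∎

## 4. Hölder bounds for linear maps

From now on, $\dim H=\infty$.

**Theorem 4.1.** Let $T:H\to H'$ be a bounded linear map with $T\ne0$.

(i) Suppose that $T^*T-\lambda^2I$ is compact for some $\lambda>0$. Let $a_1,a_2,\dots$ be the eigenvalues of $T^*T$, with multiplicities, and put

$$p:=\inf\Bigl\{q>0:\sum_i|a_i-\lambda^2|^q<\infty\Bigr\}\in[0,\infty],\qquad k:=\dim\ker T<\infty .$$

Then, with $2/0=\infty$ and $2/\infty=0$,

$$\theta(T)=\min\Bigl\{\frac2\pi\arccos\Bigl(1-\frac{\lambda^2}{\|T\|^2}\Bigr),\ \frac2p,\ \frac\alpha{\alpha+k}\Bigr\}.\tag{4.1}$$

(ii) If there is no such $\lambda$, then $\theta(T)=0$.

We prove here the inequality $\ge$ in (4.1). The rest is proved in Section 6.

By scaling, we may assume $\lambda=1$ and $\|X\|\le1$. Let $(e_i)$ be an orthonormal eigenbasis of $T^*T$. By projecting $X$ and passing to the limit, we may also assume that $X$ lies in the span of $e_1,\dots,e_N$, which we identify with $\mathbb R^N$. In this section, constants never depend on $N$, $X$, $Y$ or the variable $r$ below.

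Put $Z:=X_1-X_2$ and $A:=\operatorname{diag}(a_1,\dots,a_N)$. For a complex diagonal matrix $B=\operatorname{diag}(b_i)$, define

$$m(B):=\mathbb E\Bigl[\exp\Bigl(-\tfrac12\sum_ib_iZ_i^2\Bigr)\langle V_1,V_2\rangle\Bigr].$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and put $W(t):=\mathbb E[e^{it\cdot X}V]$. Then $m(B)=\mathbb E\|W(B^{1/2}\xi)\|^2\ge0$ for real $B\ge0$. Thus $W(\xi)$ is a vector-valued version of the characteristic random variable in [5].

We have $t^\beta=c\int_0^\infty(1-e^{-rt/2})r^{-1-\beta}\,dr$ and $\mathbb E\langle V_1,V_2\rangle=0$. Hence (2.3) yields

$$\operatorname{dcov}(TX,Y)=c\int_0^\infty m(rA)\,r^{-1-\beta}\,dr,\qquad\operatorname{dcov}(X,Y)=c\int_0^\infty M\,d\nu,\tag{4.2}$$

where $M(r):=m(rI)/(r\wedge1)$ and $d\nu:=(r\wedge1)r^{-1-\beta}\,dr$. The measure $\nu$ is finite.

**Lemma 4.2.** Let $0<\eta<1$, and let $B=\operatorname{diag}(1/s_i)$ with $\operatorname{Re}s_i\ge1-\eta/4$. Then, for $r>0$,

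$$|m(rB)|\le C(r\wedge1)M(r)^{1-\eta}\prod_i\ell(s_i),\qquad\ell(s):=|s|^{1/2}\Bigl(1+\tfrac2\eta\operatorname{Re}(s-1)\Bigr)^{-\eta/4}.$$

Here $\ell(s_i)\le2|s_i|^{1/2}$, and $\log\ell(s)\le C_\eta|s-1|^2$ when $|s-1|\le\eta/4$.

*Proof.* Let $\rho:=\prod_is_i^{1/2}e^{(1-s_i)\xi_i^2/2}$ and $J:=\|W(\sqrt r\,\xi)\|^2$. Gaussian integration gives

$$\mathbb E[\rho e^{iu\cdot\xi}]=\exp\Bigl(-\sum_i\frac{u_i^2}{2s_i}\Bigr),\qquad\|\rho\|_{L^{2/\eta}}=\prod_i\ell(s_i).$$

The first identity shows that $m(rB)=\mathbb E[\rho J]$. By Hölder's inequality,

$$|m(rB)|\le\|\rho\|_{L^{2/\eta}}(\mathbb EJ)^{1-\eta}(\mathbb EJ^2)^{\eta/2}.$$

Here $\mathbb EJ=(r\wedge1)M(r)$. Since $V$ is bounded and centred, $\|W(t)\|\le C\,\mathbb E[2\wedge|t\cdot X|]$. Thus Jensen's inequality gives $\mathbb EJ^2\le C(r\wedge1)^2$, and the main estimate follows.

The first bound on $\ell$ is clear. The second holds because the linear terms cancel in the Taylor expansion of $\log\ell$ at $s=1$. ∎

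The lemma requires $\operatorname{Re}s_i$ to be nearly $1$ or larger, so it does not cover a stretching. We reach $A$ by interpolation in an analytic family, in the manner of Stein [12].

*Proof of $\ge$ in (4.1).* Let $0<\theta<\theta_1$, where $\theta_1$ is smaller than the minimum in (4.1). We show that $\theta$ is admissible.

*Step 1: the domain.* Put $z_0:=\pi(1-\theta_1)/2\in(0,\pi/2)$, and put $t_i:=1-1/a_i$ when $a_i>0$. The three terms in the minimum give, respectively,

$$t_i\le1-\|T\|^{-2}<\sin z_0,\qquad\sum_i|t_i|^{2/\theta_1}<\infty,\qquad\frac{k\theta_1}{1-\theta_1}<\alpha.\tag{4.3}$$

For small $\delta>0$, let $\Omega$ be the rectangle $0<\operatorname{Re}z<\pi/2-\delta$, $|\operatorname{Im}z|<1/\delta$. Let $\Gamma$ be its left side, and let $\omega$ be harmonic measure at $z_0$.

In the strip $0<\operatorname{Re}z<\pi/2$, the left boundary line has harmonic measure $\theta_1$ at $z_0$. Hence $\theta_2:=\omega(\Gamma)$ increases to $\theta_1$ as $\delta\to0$. Fix $\delta$ and $\eta\in(0,1)$ such that $\theta_3:=(1-\eta)\theta_2>\theta$.

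On the compact set $\overline\Omega$ we have $\operatorname{Re}\cos z>0$. We can therefore fix $\varepsilon\in(0,\eta/4]$ such that

$$\operatorname{Re}\frac{\cos z}{1-t}>0\qquad\text{for }z\in\overline\Omega,\ t\in\mathbb C,\ |t|\le\varepsilon.\tag{4.4}$$

*Step 2: the family.* Fix $r>0$, and define $A(z)=\operatorname{diag}(a_i(z))$ as follows.

(a) If $|t_i|\le\varepsilon$, let $a_i(z):=\cos z/(1-t_i(z))$, where

$$t_i(z):=\varepsilon\operatorname{sgn}(t_i)\,(|t_i|/\varepsilon)^{(1-2z/\pi)/\theta_1},$$

with $t_i(z):=0$ if $t_i=0$.

(b) If $t_i>\varepsilon$, let $a_i(z):=\cos z/(1-j_i\sin z)$, where $j_i:=t_i/\sin z_0\in(0,1)$.

(c) If $t_i<-\varepsilon$, let $a_i(z):=a_i\cos z$.

(d) If $a_i=0$, let $a_i(z):=c_0(z_0-z)/(r\vee1)$, where $c_0:=z_0/(z_0^2+\delta^{-2})$.

Only finitely many $i$ fall under (b)–(d). In all cases $a_i(z_0)=a_i\cos z_0$.

In case (a), $|t_i(z)|\le\varepsilon$ on $\overline\Omega$, so $\operatorname{Re}a_i(z)>0$ by (4.4). The real part is positive in case (c) too. In case (b), for $z=x+iy\in\overline\Omega$,

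$$\operatorname{Re}\frac{1-j_i\sin z}{\cos z}=\frac{\cos x\,(\cosh y-j_i\sin x)}{|\cos z|^2}>0.$$

Thus the $a_i(z)$ are holomorphic and uniformly bounded on $\overline\Omega$. Including case (d), we have $\operatorname{Re}(ra_i(z))\ge-C$ for all $i$.

Define $g_r(z):=m(rA(z))/(r\wedge1)$. Since $|Z|\le2$, we obtain

$$|g_r(z)|\le C\qquad\text{on }\overline\Omega.\tag{4.5}$$

For $r\le1$, this uses $\mathbb E\langle V_1,V_2\rangle=0$ to subtract $1$ from the exponential in the definition of $m$.

*Step 3: the left side.* For $iy\in\Gamma$, write $A(iy)=\cosh y\cdot\operatorname{diag}(1/s_i)$. In the four cases, $s_i$ equals

$$1-t_i(iy),\qquad1-ij_i\sinh y,\qquad\frac1{a_i},\qquad\frac{(r\vee1)\cosh y}{c_0(z_0-iy)}.$$

In case (a), $|s_i-1|=\varepsilon(|t_i|/\varepsilon)^{1/\theta_1}\le\eta/4$, and these numbers are square summable by (4.3). In the other cases, $\operatorname{Re}s_i\ge1$. There we have $|s_i|\le C$ in (b) and (c), and $|s_i|\le C(r\vee1)$ in (d). Lemma 4.2, with $r\cosh y$ in place of $r$, gives

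$$|g_r(iy)|\le C(r\vee1)^{k/2}M(r\cosh y)^{1-\eta}.\tag{4.6}$$

*Step 4: interpolation.* Let $\overline M(r)$ be the average of $M(r\cosh y)$ with respect to $\omega$ on $\Gamma$. Since $\cosh y$ is bounded on $\Gamma$, a change of variables gives $\int\overline M\,d\nu\le C\int M\,d\nu$.

The function $\log|g_r|$ is subharmonic. Using (4.6) on $\Gamma$, (4.5) on the rest of the boundary, and Jensen's inequality, we get

$$g_r(z_0)\le C(r\vee1)^{k\theta_2/2}\,\overline M(r)^{\theta_3}.$$

By (4.2), $\int g_r(z_0)\,d\nu(r)$ is a positive constant times $\operatorname{dcov}(TX,Y)$. Hölder's inequality now yields

$$\operatorname{dcov}(TX,Y)\le C\operatorname{dcov}(X,Y)^{\theta_3}\Bigl(\int(r\vee1)^{k\theta_2/(2(1-\theta_3))}\,d\nu\Bigr)^{1-\theta_3}.$$

The last integral is finite, because $k\theta_2/(1-\theta_3)\le k\theta_1/(1-\theta_1)<2\beta$. Hence $\theta_3$ is admissible, and so is $\theta$. ∎

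**Example 4.3.** Let $T$ multiply one coordinate by $a>1$ and fix the others. Then $\theta(T)=\frac2\pi\arccos(1-a^{-2})$, for every $\alpha$. For $a=\sqrt2$, the exponent is $2/3$.

In $\mathbb R^d$, the same map has $\Lambda(T)=a^{d-1+\alpha}$. Theorem 4.1 says that (1.2) holds with a constant independent of $d$ for exponents below $\theta(T)$, and not for exponents above it.

**Example 4.4.** An orthogonal projection with a kernel of finite dimension $k$ has exponent $\alpha/(\alpha+k)$. A non-zero orthogonal projection with infinite-dimensional kernel has exponent $0$.

## 5. Extension to a half-space

Let $U:=H\times(0,\infty)$ and $\overline U:=H\times[0,\infty)$, and identify $x\in H$ with $(x,0)$. For $P=(x,h)$ and $Q=(x',h')$, put

$$D(P,Q):=\|x-x'\|^2+h^2+h'^2 .$$

We call $h=h(P)$ the *height* of $P$. The hyperbolic metric on $U$ is given by

$$\cosh d(P,Q)=\frac{D(P,Q)}{2hh'}.\tag{5.1}$$

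We use the same notation for $H'$, with half-space $U'$. By enlarging $H'$, we may assume that it too has infinite dimension.

Write $x_n\rightsquigarrow(x,h)$ if $x_n\to x$ weakly and $\|x_n-x\|\to h$. (These limits are the types of Krivine and Maurey [6].) Every bounded sequence has a subsequence that converges in this sense. Every $(x,h)$ is a limit: take $x_n=x+he_n$ with $(e_n)$ orthonormal.

If $x_n\rightsquigarrow P$, then $D(x_n,Q)\to D(P,Q)$ for every $Q$. Consequently, $\varphi(x_n)$ converges weakly to a vector that depends only on $P$, and we denote it by $\varphi(P)$. Taking two limits in succession gives

$$\langle\varphi(P),\varphi(Q)\rangle=D(P,0)^\beta+D(Q,0)^\beta-D(P,Q)^\beta.\tag{5.2}$$

In particular,

$$\|\varphi(P)-\varphi(Q)\|^2=2D(P,Q)^\beta-(2h^2)^\beta-(2h'^2)^\beta .$$

This is a continuous function of $(\|x-x'\|,h,h')$. By strict concavity of $t^\beta$, it vanishes only for $P=Q$. Thus $\varphi$ is injective on $\overline U$. By compactness of the range of these three parameters, it is a homeomorphism on each bounded set.

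**Lemma 5.1.** Let $\theta$ be admissible for $f$. There is a continuous map $F:\overline U\to\overline{U'}$, extending $f$, such that

$$x_n\rightsquigarrow P\quad\Longrightarrow\quad f(x_n)\rightsquigarrow F(P).\tag{5.3}$$

For charges $\sigma$ on a fixed bounded subset of $\overline U$ with $\|\sigma\|\le2$,

$$\Bigl\|\int\varphi'\circ F\,d\sigma\Bigr\|\le C\Bigl\|\int\varphi\,d\sigma\Bigr\|^\theta.\tag{5.4}$$

*Proof.* Fix a large ball in $H$, and let $\mathcal C$ be the closed convex hull of its image under $\varphi$. For finitely supported probability measures $\mu$ on the ball, put

$$L\Bigl(\int\varphi\,d\mu\Bigr):=\int\varphi'\circ f\,d\mu .$$

By Lemma 2.1(ii), $L$ is well defined, affine and $\theta$-Hölder. It therefore extends to $\mathcal C$ with the same properties.

The map $L$ is also weakly continuous. Indeed, the sets $\{v\in\mathcal C:\langle Lv,w\rangle\le a\}$ are closed and convex, and hence weakly closed.

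Let $x_n\rightsquigarrow P$ with $x_n$ in the ball. Then $\varphi(P)\in\mathcal C$, and $\varphi'(f(x_n))\to L\varphi(P)$ weakly. The sequence $f(x_n)$ is bounded, and each of its $\rightsquigarrow$-limit points $Q$ satisfies $\varphi'(Q)=L\varphi(P)$. Since $\varphi'$ is injective, there is exactly one such point, which we call $F(P)$. The maps $L$ for different balls are compatible, so this defines $F$ on $\overline U$ and proves (5.3).

The map $F$ is bounded on bounded sets, and $\varphi'\circ F=L\circ\varphi$. Hence $F$ is continuous. For (5.4), write $\sigma$ as a difference of probability measures, and use that $L$ preserves barycentres. ∎

Any two points of $U$ with different first components lie on a curve

$$\gamma(s)=\bigl(x_0+b\tanh(s)\,e,\ b/\cosh s\bigr),\qquad s\in\mathbb R,\tag{5.5}$$

where $x_0\in H$, $b>0$ and $\|e\|=1$. Direct calculation gives

$$D(\gamma(s),\gamma(s'))=2b^2(1-\tanh s\tanh s').\tag{5.6}$$

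By (5.1), it follows that $d(\gamma(s),\gamma(s'))=|s-s'|$.

The next lemma is the key to both parts of the paper. Holomorphic functions take their values in the complexified Hilbert space.

**Lemma 5.2.** Let $\theta$ be admissible for $f$, and let $\gamma$ be as in (5.5). Then $s\mapsto\varphi'(F(\gamma(s)))$ extends holomorphically to the strip

$$\Sigma_\theta:=\{s\in\mathbb C:|\operatorname{Im}s|<\pi\theta/4\}.$$

*Proof.* For real $t$, let $\tau_t$ be the complex measure $e^{-s^2+its}\,ds$, minus a point mass at $0$ chosen to make the total mass zero. The total variation of $\tau_t$ is bounded in $t$. By (5.2), (5.6) and (2.1),

$$\Bigl\|\int\varphi\circ\gamma\,d\tau_t\Bigr\|^2=(2b^2)^\beta\sum_{n\ge1}\kappa_n\Bigl|\int_{\mathbb R}(\tanh s)^ne^{-s^2+its}\,ds\Bigr|^2 .$$

We have $|\tanh s|\le1$ for $|\operatorname{Im}s|\le\pi/4$. Moving the contour to $\operatorname{Im}s=\pm\pi/4$ shows that each integral on the right is at most $Ce^{-\pi|t|/4}$ in modulus, uniformly in $n$.

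Apply (5.4) to a fixed multiple of the real and imaginary parts of $\gamma_*\tau_t$. It follows that the continuous integrable function

$$s\mapsto e^{-s^2}\bigl(\varphi'(F(\gamma(s)))-\varphi'(F(\gamma(0)))\bigr)$$

has a Fourier transform of norm $O(e^{-\pi\theta|t|/4})$. Fourier inversion gives the extension. ∎

We also need some test functions. For $P=(x,h)\in\overline U$, put $w:=\|x\|^2+h^2$ and

$$\zeta(P):=\frac{(2x,\ w-1)}{w+1}\in H\oplus\mathbb R .$$

The map $\zeta$ is injective, and $1-\|\zeta(P)\|^2=4h^2/(w+1)^2$. Thus $\|\zeta(P)\|=1$ for $P\in H$, while (5.1) gives

$$\|\zeta(P)\|=\tanh d\bigl(P,(0,1)\bigr),\qquad P\in U.\tag{5.7}$$

For a unit vector $v\in H\oplus\mathbb R$ and $n\ge0$, define

$$G_n(P):=(1+w)^{\beta-1}\langle\zeta(P),v\rangle^n .$$

**Lemma 5.3.** There are vectors $g_n$ with $\|g_n\|\le C(n+1)$ such that $G_n(P)=G_n(0)+\langle g_n,\varphi(P)\rangle$ for all $P\in\overline U$.

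*Proof.* Let $o:=(0,1)\in H\oplus\mathbb R$. For $x,x'\in H$,

$$1-\langle\zeta(x),\zeta(x')\rangle=\frac{2\|x-x'\|^2}{(1+\|x\|^2)(1+\|x'\|^2)},\qquad1-\langle\zeta(x),o\rangle=\frac2{1+\|x\|^2}.$$

Given a finitely supported charge $\sigma=\sum_jc_j\delta_{x_j}$ on $H$, define a charge on the unit sphere by

$$\sigma':=\sum_jc_j(1+\|x_j\|^2)^\beta(\delta_{\zeta(x_j)}-\delta_o).$$

The two identities, together with $\sum_jc_j=0$ and (2.1), give

$$2^\beta\mathcal E(\sigma)=-\iint(1-\langle z,z'\rangle)^\beta\,d\sigma'(z)\,d\sigma'(z')=\sum_{n\ge1}\kappa_n\Bigl\|\int z^{\otimes n}\,d\sigma'\Bigr\|^2 .$$

Moreover,

$$\int G_n\,d\sigma=\tfrac12\int(1-\langle z,o\rangle)\langle z,v\rangle^n\,d\sigma'(z).$$

The integrand on the right is a sum of homogeneous terms of degrees $n$ and $n+1$, and a constant term integrates to zero. Since $\kappa_n\ge cn^{-2}$, we obtain $|\int G_n\,d\sigma|\le C(n+1)\mathcal E(\sigma)^{1/2}$.

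The Riesz representation theorem gives the claim for $P\in H$. Both sides are continuous under $\rightsquigarrow$, so it holds on $\overline U$. ∎

## 6. Optimality of the exponent

*End of the proof of Theorem 4.1.* Let $\theta>0$ be admissible for $T$. We show that the hypothesis of (i) holds, and that $\theta$ is at most each term in (4.1). The third term is covered by Lemma 3.1.

*Step 1: the Schatten exponent.* Let $\mu$ and $\mu'$ be uniform on two orthonormal families, each with $n$ elements. For every $j\ge1$ we have $\|\int x^{\otimes j}\,d\mu\|^2=1/n$, and similarly for $\mu'$. By (2.1),

$$\mathcal E(\mu-\mu')=2^\beta\sum_{j\ge1}\kappa_j\Bigl\|\int x^{\otimes j}\,d(\mu-\mu')\Bigr\|^2\le\frac{2^{\beta+2}}n .$$

Lemma 2.1(ii), and Lemma 5.3 for the function $G_0$ on $H'$, now give

$$\Bigl|\int(1+\|Tx\|^2)^{\beta-1}\,d(\mu-\mu')\Bigr|\le Cn^{-\theta/2}.$$

Suppose that $\|Tx\|^2\ge a$ on the first family and $\|Tx\|^2\le a'$ on the second, where $0\le a'<a\le\|T\|^2$. It follows that

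$$a-a'\le Cn^{-\theta/2}.\tag{6.1}$$

If the essential spectrum of $T^*T$ contained two points, such families would exist for all $n$, with $a$ and $a'$ fixed. This contradicts (6.1). Hence $K:=T^*T-\lambda^2I$ is compact for some $\lambda\ge0$.

Now take for the first family the eigenvectors belonging to the $n$ largest positive eigenvalues of $K$, if there are that many. For the second, take eigenvectors with eigenvalues arbitrarily close to $0$. By (6.1), the $n$th largest positive eigenvalue is at most $Cn^{-\theta/2}$. The negative eigenvalues are treated in the same way. Thus $p\le2/\theta$.

*Step 2: the stretching.* Normalize $\|T\|=1$. If $\lambda=1$, the first term in (4.1) equals $1$ and we are done. Assume $\lambda<1$. Then there is a unit vector $e$ with $\|Te\|=1$.

For every orthonormal sequence, $\|Te_n\|\to\lambda$. Thus (5.3) shows that $F(x,h)=(Tx,\lambda h)$. Take $x_0=0$ and $b=1$ in (5.5), and put

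$$q(s):=\varphi'(F(\gamma(s)))-\varphi'(F(\gamma(0))),\qquad u:=\tanh s .$$

By Lemma 5.2, $q$ is holomorphic in $\Sigma_\theta$.

If $\lambda=0$, then $\|q(s)\|^2=2|u|^\alpha$ for real $s$. This is not $O(s^2)$ as $s\to0$, which is a contradiction. Hence $\lambda>0$, and the hypothesis of (i) holds.

For real $s$, (5.2) gives

$$\langle q(s),q(-s)\rangle=2\bigl(2\lambda^2+(1-\lambda^2)u^2\bigr)^\beta-\bigl(2\lambda^2+(4-2\lambda^2)u^2\bigr)^\beta-(2\lambda^2)^\beta.\tag{6.2}$$

With the inner product extended bilinearly, the left-hand side is holomorphic in $\Sigma_\theta$. Define $y_0\in(0,\pi/4)$ by

$$\tan^2y_0=\frac{\lambda^2}{2-\lambda^2},\qquad\text{that is,}\qquad\cos2y_0=1-\lambda^2 .$$

For $s=iy$ we have $u^2=-\tan^2y$. The first base on the right of (6.2) is positive for $0\le y\le y_0$. The second is positive for $0\le y<y_0$ and has a simple zero at $y_0$.

The analytic continuation of (6.2) along the imaginary axis therefore has an unbounded derivative as $y\uparrow y_0$. Hence $iy_0\notin\Sigma_\theta$, which means that

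$$\theta\le\frac{4y_0}\pi=\frac2\pi\arccos(1-\lambda^2).\qquad∎$$

## 7. Nonlinear maps

We return to arbitrary maps on an infinite-dimensional space $H$. The extension $F$ is determined by (5.3), so it does not depend on the choice of an admissible exponent.

**Theorem 7.1.** Let $f:H\to H'$ be non-constant, with $\theta(f)>0$. Then $F$ maps $U$ into $U'$, and

$$d(F(P),F(Q))\le\frac{d(P,Q)}{\theta(f)},\qquad P,Q\in U.\tag{7.1}$$

*Proof.* Let $\theta$ be admissible. Fix a curve $\gamma$ as in (5.5) and a unit vector $v\in H'\oplus\mathbb R$. We first show that

$$g(s):=\langle\zeta(F(\gamma(s))),v\rangle$$

extends to a holomorphic function on $\Sigma_\theta$ with $|g|\le1$.

By Lemmas 5.2 and 5.3, the functions $u_n(s):=G_n(F(\gamma(s)))$ extend holomorphically to $\Sigma_\theta$. They satisfy $|u_n(s)|\le C(s)(n+1)$, with $C(s)$ independent of $n$.

On the real line, $u_0>0$ and $u_n=u_0g^n$. Thus $g=u_1/u_0$ extends meromorphically to the strip, and $u_n=u_0g^n$ persists there. Letting $n\to\infty$ shows that $|g(s)|\le1$ wherever $u_0(s)\ne0$. The singularities of $g$ are therefore removable, which proves the claim.

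Suppose that $F(P)$ has height $0$ for some $P\in U$. Take $v:=\zeta(F(P))$, and any curve $\gamma$ through $P$. Then $g$ attains the value $1$, so $g\equiv1$ by the maximum principle. Hence $F$ is constant on $\gamma$. These curves cover a dense subset of $\overline U$, so $f$ is constant, contrary to assumption. Thus $F(U)\subseteq U'$.

Now let $P=\gamma(s_0)$ and $Q=\gamma(s_1)$. Composing $f$ with a translation and a dilation of $H'$ preserves admissibility, and composes $F$ with an isometry of $U'$. We may therefore assume that $F(P)=(0,1)$, so that $g(s_0)=0$.

The function $s\mapsto\tanh((s-s_0)/\theta)$ maps $\Sigma_\theta$ conformally onto the unit disc. Schwarz's lemma gives

$$|g(s_1)|\le\tanh(|s_1-s_0|/\theta).$$

Taking the supremum over $v$ and using (5.7), we get $d(F(P),F(Q))\le d(P,Q)/\theta$. By continuity, this holds for all $P,Q\in U$. Finally, let $\theta\uparrow\theta(f)$. ∎

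In particular, the sequence $f(x+he_n)$ has no norm convergent subsequence when $h>0$. Hence every non-constant map from $H$ into a finite-dimensional space has exponent $0$.

A *similarity* is a map $x\mapsto aOx+x_0$, with $a>0$ and $O$ a surjective linear isometry.

**Theorem 7.2.** Let $f:H\to H'$ be a bijection between infinite-dimensional separable Hilbert spaces, and let $0<\alpha<2$. The following are equivalent.

(i) $f$ is a similarity.

(ii) There is $C<\infty$ such that, for all $(X,Y)$ taking finitely many values,

$$C^{-1}\operatorname{dcov}(X,Y)\le\operatorname{dcov}(f(X),Y)\le C\operatorname{dcov}(X,Y).$$

(iii) $\theta(f)=\theta(f^{-1})=1$.

*Proof.* The implications (i)⇒(ii)⇒(iii) are immediate. Assume (iii). By (5.3), the extensions of $f$ and $f^{-1}$ are inverse to each other. Both are $1$-Lipschitz by Theorem 7.1, so $F:U\to U'$ is an isometry.

Put $\rho(P):=h(F(P))/h(P)$. By (5.1),

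$$D(F(P),F(Q))=\rho(P)\rho(Q)D(P,Q),\qquad P,Q\in U.$$

Fixing $Q\in U$, we see from this formula that $\rho$ extends to a positive continuous function on $\overline U$. Letting both heights tend to $0$ then gives

$$\|f(x)-f(x')\|^2=\rho(x)\rho(x')\|x-x'\|^2,\qquad x,x'\in H .$$

Since $f^{-1}$ is bounded on balls, $\|f(x')\|\to\infty$ as $\|x'\|\to\infty$. Consequently, for every $x$,

$$\frac{\rho(x)}{\rho(0)}=\lim_{\|x'\|\to\infty}\frac{\|f(x)-f(x')\|^2}{\|f(0)-f(x')\|^2}\cdot\frac{\|x'\|^2}{\|x-x'\|^2}=1 .$$

Thus $f$ is a constant multiple of a surjective isometry. It is affine by the Mazur–Ulam theorem. ∎

**Remark 7.3.** In $\mathbb R^d$, every invertible linear map satisfies (ii), by Theorem 3.2. So Theorem 7.2 fails for $2\le d<\infty$. It also fails for $d=1$ and $\alpha=1$. There $\mathcal E(\sigma)=2\int\sigma((-\infty,x])^2\,dx$, so every bi-Lipschitz bijection satisfies (ii).

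The next example shows that surjectivity cannot be omitted.

**Example 7.4.** Let

$$\chi(t):=\bigl(t^\beta+(t/(1+t))^\beta\bigr)^{1/\beta}.$$

This function is positive on $(0,\infty)$, and its analytic continuation maps the upper half-plane into itself. It is therefore a complete Bernstein function [10, Theorem 6.2], and $\chi(0)=0$. By [11], there is a map $f$ into a Hilbert space with $\|f(x)-f(x')\|^2=\chi(\|x-x'\|^2)$. It is not affine, since $\chi$ is not linear.

Both $t^\beta$ and $(t/(1+t))^\beta$ have the form $\int_0^\infty(1-e^{-rt})n(r)\,dr$. The respective densities are

$$\frac{\sin\pi\beta}\pi\int_0^\infty e^{-rs}s^\beta\,ds\qquad\text{and}\qquad\frac{\sin\pi\beta}\pi\int_0^1e^{-rs}\Bigl(\frac s{1-s}\Bigr)^\beta ds .$$

The first equals $cr^{-1-\beta}$, and the second is at most $Cr^{-1-\beta}$. Since $m(rI)\ge0$, the argument for (4.2) gives

$$\operatorname{dcov}(X,Y)\le\operatorname{dcov}(f(X),Y)\le C\operatorname{dcov}(X,Y).$$

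Theorem 4.1 determines a supremum, and Theorem 7.1 gives only an upper bound for the exponent of a nonlinear map. We leave the following open.

**Problem 7.5.** For which linear $T$ with $0<\theta(T)<1$ is $\theta(T)$ itself admissible?

**Problem 7.6.** Is there an analogue of (4.1) for smooth nonlinear maps?
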